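# Entire Solution Gamuts of Norm-Regularized Problems: A Tight Bound That Depends Only on Ranks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of a weighted sum of $p+1$ terms $\|A_ix-y_i\|_i^{q_i}$, with arbitrary norms and exponents $q_i\ge1$, for all nonnegative weights at once. For fixed $p$ and fixed exponents we show that $O(d_1\cdots d_p\,\varepsilon^{-p/2})$ solutions always suffice to come within a factor $1+\varepsilon$ of the optimum for every weight vector, where $d_i=\max\{1,\operatorname{rank}A_i\}$. The bound does not depend on the norms, on the conditioning or bit length of the data, or on a parameter range. Ridge regression with $p$ groups of variables shows that the bound is tight in $\varepsilon$ and in every $d_i$. For norms with a known distortion from the Euclidean norm, we also give an algorithm that computes such a set, up to an additive term of lower order in $\varepsilon$. Its number of solver calls is bounded independently of the entries of the data.

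## 1 Introduction

**Problem description.** For $i=0,\dots,p$ let $\|\cdot\|_i$ be a norm on $Y_i=\mathbb R^{n_i}$, and let $A_i\in\mathbb R^{n_i\times d}$, $y_i\in Y_i$ and $q_i\ge1$. For $t\in\mathbb R^{p+1}_{\ge0}$ set

$$f_i(x)=\|A_ix-y_i\|_i^{q_i},\qquad f(t,x)=\sum_{i=0}^p t_if_i(x),\qquad h(t)=\min_{x\in\mathbb R^d}f(t,x).\tag{1}$$

Scaling $t$ does not change the minimizers, so there are $p$ free parameters. We call $x$ an *$\varepsilon$-approximation* at $t$ if $f(t,x)\le(1+\varepsilon)h(t)$. An *$\varepsilon$-gamut* is a set that contains an $\varepsilon$-approximation for every $t\ge0$. Throughout,

$$d_i=\max\{1,\operatorname{rank}A_i\},\qquad D=d_1\cdots d_p,\qquad q=\max_i q_i .$$

The product $D$ omits $d_0$, and any term may be given the index $0$. We ask how large an $\varepsilon$-gamut has to be, and how to find a small one.

**Motivation.** Problem (1) covers the elastic net, the fused and the sparse group Lasso, multi-penalty Tikhonov regularization and ridge regression with several kernels. These methods are usually tuned on a logarithmic grid over a guessed box of weights. The weights at which the solution changes can be spread over arbitrarily many orders of magnitude, and the relevant values of one weight move with the other weights. It is therefore not clear that the entire family of problems has a summary whose size is bounded in terms of the dimension.

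Convexity in $x$ and concavity in $t$ are not enough. For $t_0e^x+t_1e^{-x}$, each $x\in\mathbb R$ is an $\varepsilon$-approximation only on a bounded range of $\log(t_1/t_0)$, so no finite gamut exists.

**Previous work.** Exact solution paths can have exponentially many pieces even for one parameter [7, 11]. Giesen, Laue, Mueller and Swiercy [9] proved that $O(1/\sqrt\varepsilon)$ solutions give additive error $\varepsilon$ for any concavely parameterized problem on a compact interval. Their constant depends on the length of the interval and on the slopes of $h$. For relative error and the Lasso, Mairal and Yu [11] obtained $\lceil\ln(\lambda_\infty/\lambda_1)/\sqrt\varepsilon\rceil$ pieces, where $\lambda_\infty$ and $\lambda_1$ are the extreme breakpoints of the exact path. Ndiaye et al. [13] related the exponent of $\varepsilon$ to the regularity of the loss.

Several parameters were treated with additive error in [2, 8], from where we take the word *gamut*. The order $\varepsilon^{-p/2}$ appears in [2], with constants that depend on the domain and the data. Relative error over all weights is the subject of multi-objective and parametric approximation [15, 5, 10, 14]. The size bounds there hold for much more general problems, but grow with the bit length of the input. Compton et al. [4] removed the dependence on the numerical range for Pareto sets of convex sets under maximization. The example above rules out such a general result for minimization. We know of no earlier bound for (1) with $p\ge2$ that is independent of the numerical values of the data.

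**Contributions.** Let $0<\varepsilon\le1$. All constants depend only on $p$ and $q$.

1. Every problem (1) has an $\varepsilon$-gamut of size $O(D\varepsilon^{-p/2})$ (Theorem 10).
2. For all $d_1,\dots,d_p$ and $\varepsilon$, some problem (1) with squared Euclidean norms needs $\Omega(D\varepsilon^{-p/2})$ solutions (Theorem 11).
3. Suppose that the norms are within a factor $K\ge2$ of the Euclidean norm, and let $\ell=\log((d+1)K/\varepsilon)$. Then $O(D\ell^{p+1}\varepsilon^{-p})$ calls to an approximate solver yield an $\varepsilon$-gamut of size $O(D\varepsilon^{-p/2}(1+\sqrt\varepsilon\,\ell^{p+1}))$ (Theorem 14).

These are worst-case statements about the objective value. On well-conditioned data a range-dependent bound can be smaller. One-sided losses such as the hinge loss are not covered.

The main step is Lemma 5, which shows that the weights at which all $p+1$ terms interact form only $O(D)$ clusters. To each pair of such weights we assign a $p\times p$ determinant that decays exponentially with their distance. The matrix of these determinants has rank $O(D)$.

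Bounding a set by the rank of a diagonally dominant matrix is a standard device, see [1]. Our notion of interaction was suggested by the connected matroids at the vertices of a tropical linear space [16]. The local estimate in Lemma 7 adapts the packing argument of Dudley [6] and Bronshteyn and Ivanov [3], written in Minty's coordinates [12].

## 2 Upper Bound

We cut the parameter space into dyadic cells and give each cell a weight. We first show that the square roots of all these weights sum to $O(D)$. We then use this sum to select finitely many cells whose solutions serve all other cells.

The letter $C$ denotes positive constants that depend only on $p$ and $q$ and may change from line to line. The logarithm $\log$ has base 2. Functions of vectors in $\mathbb R^{p+1}$, and inequalities between them, are meant coordinatewise. We write $\operatorname{osc}(v)=\max_iv_i-\min_iv_i$.

Give $Y=Y_0\times\dots\times Y_p$ the norm $\|w\|=\max_i\|w_i\|_i$. For $\mu\in\mathbb R^{p+1}$ write $\mu w=(\mu_iw_i)_i$. Let

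$$y=(y_i)_i,\qquad r(x)=(A_ix-y_i)_i,\qquad L=\{(A_ix)_i\mid x\in\mathbb R^d\},\qquad L'=L+\mathbb Ry .$$

If $p=0$ or $y\in L$, one solution is optimal for all $t$. So assume $p\ge1$ and $y\notin L$. Then $h$ is nondecreasing, homogeneous of degree one, and positive for $t>0$.

**Definition 1.** *For $s\in\{0\}\times\mathbb Z^p$, the cell with index $s$ and its enlargement are*

$$Q=\{t>0\mid s_i\le\log(t_i/t_0)<s_i+1\text{ for all }i\},\qquad Q^+=\{t>0\mid \operatorname{osc}(\log t-s)\le2\}.$$

*The weight of $Q$ is*

$$\delta(Q)=\min_{0\le j\le p}\ \sup\Big\{\frac{t_jf_j(x)}{h(t)}\ \Big|\ t\in Q^+,\ x\text{ optimal at }t\Big\}\in[0,1],$$

*and $j(Q)$ is a fixed index that attains the minimum. The corner $c$ of $Q$ is the multiple of $2^s$ with $h(c)=1$, and $\tau(Q)=(c_i^{1/q_i})_i$.*

**Observation 2.** *If $t\in Q^+$ and $t'$ arises from $t$ by doubling coordinate $j(Q)$, then $h(t')\le(1+\delta(Q))h(t)$. To see this, evaluate $f(t',\cdot)$ at a solution that is optimal at $t$.*

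The next definition measures how far $\tau L$ and $\tau L'$ are from being invariant under a rescaling of the blocks.

**Definition 3.** *For $\tau\in\mathbb R^{p+1}_{>0}$ and $\mu\in\mathbb R^{p+1}$ let*

$$\kappa(\tau,\mu)=\max\{\operatorname{dist}(\mu w,W)\mid W\in\{\tau L,\tau L'\},\ w\in W,\ \|w\|\le1\}.$$

*We call $\tau$ $\eta$-coupled if $\kappa(\tau,\mu)\ge\eta\operatorname{osc}(\mu)$ for all $\mu$.*

Note that $\kappa$ is positively homogeneous in $\mu$. It does not change when $\tau$ is multiplied by a positive scalar or a constant is added to $\mu$.

**Lemma 4.** *For every cell $Q$, the vector $\tau(Q)$ is $(\delta(Q)/C)$-coupled.*

*Proof.* Let $\tau=\tau(Q)$, $W=\tau L$, $W'=\tau L'$ and $E=\{\tau r(x)\mid x\in\mathbb R^d\}$. For $w=\tau r(x)$ we have $f(c,x)=\sum_i\|w_i\|_i^{q_i}$. Since $h(c)=1$,

$$\frac1{p+1}\le\min_{w\in E}\|w\|\le1.\tag{2}$$

Let $\varphi$ be the linear functional on $W'$ with $E=\varphi^{-1}(1)$. Its kernel is $W$, and $|\varphi(w)|\le(p+1)\|w\|$ by (2).

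It suffices to consider $\mu$ with $\min_i\mu_i=0$ and $\max_i\mu_i=1$. Then $\kappa:=\kappa(\tau,\mu)\le1$. Choose $\bar w\in E$ with $\|\bar w\|\le1$ and $w'\in W'$ with $\|\mu\bar w-w'\|\le\kappa$. Put $a=\varphi(w')$. Then $|a|\le2(p+1)$ and $w'-a\bar w\in W$, so $\operatorname{dist}((\mu-a)\bar w,W)\le\kappa$.

Let $w\in E$ with $\|w\|\le4$. The vector $w-\bar w$ lies in $W$ and has norm at most 5. Hence some $w^0\in W$ satisfies $\|(\mu-a)w-w^0\|\le6\kappa$, and $\|w^0\|\le C$. Multiplying by $\mu-a$ once more gives

$$\operatorname{dist}\big((\mu-a)^2w,W\big)\le6(1+|a|)\kappa+\kappa\|w^0\|\le C\kappa.\tag{3}$$

Now let $t\in Q^+$, scaled so that $u_i=t_i/c_i\in[1,4]$ for all $i$. Then $1\le h(t)\le4$. Let $x$ be optimal at $t$ and $w=\tau r(x)$. Then $\|w\|\le4$, and $w$ minimizes the convex function $\sum_iu_i\|w_i\|_i^{q_i}$ on $E$. So this function has a subgradient $\xi=(\xi_i)_i$ at $w$ that vanishes on $W$. The function is $C$-Lipschitz near $w$, so $\xi$ has dual norm at most $C$. Homogeneity gives $\xi_i(w_i)=q_it_if_i(x)$. Applying $\xi$ to (3) yields

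$$\sum_i(\mu_i-a)^2q_it_if_i(x)\le C\kappa .$$

Choose $j$ with $|\mu_j-a|\ge1/2$. This choice does not depend on $t$ or $x$, and $t_jf_j(x)/h(t)\le C\kappa$. Thus $\delta(Q)\le C\kappa$. ☐

**Lemma 5.** *Let $0<\eta\le1$. The set $\{\log\tau\mid\tau\text{ is }\eta\text{-coupled}\}$ is covered by at most $CD$ balls of radius $C\log(2/\eta)$ in the seminorm $\operatorname{osc}$.*

*Proof.* Scale every $\tau$ so that $\log\tau$ lies in $H=\{v\mid\sum_iv_i=0\}$. On this $p$-dimensional space $\operatorname{osc}$ is a norm.

*Witnesses.* A witness for $\tau$ is a triple $(U,w,\xi)$ with $U\in\{L,L'\}$, a vector $w\in\tau U$ of norm at most 1, and a functional $\xi$ on $Y$ of dual norm at most 1 that vanishes on $\tau U$. By the Hahn–Banach theorem, $\kappa(\tau,\mu)$ is the maximum of $\sum_i\mu_i\xi_i(w_i)$ over all witnesses.

Let $\tau$ be $\eta$-coupled. We choose witnesses $(U^k,w^k,\xi^k)$ for $k=1,\dots,p$ in turn, and write $b^k=(\xi^k_i(w^k_i))_{i=1}^p$. In step $k$ take a Euclidean unit vector $\bar\mu\in\mathbb R^p$ orthogonal to $b^1,\dots,b^{k-1}$. As $\operatorname{osc}(0,\bar\mu)\ge1/\sqrt p$, there is a witness with $\langle\bar\mu,b^k\rangle\ge\eta/\sqrt p$. Each $b^k$ thus has distance at least $\eta/\sqrt p$ from the span of its predecessors, and

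$$|\det(b^1,\dots,b^p)|\ge(\eta/\sqrt p)^p.\tag{4}$$

Call $(U^1,\dots,U^p)$ the type of $\tau$. There are at most $2^p$ types.

*A determinant for each pair.* Let $\tau$ and $\tilde\tau$ be $\eta$-coupled and of the same type, and mark the witnesses of $\tilde\tau$ with a tilde. Consider the $p\times(p+1)$ matrix

$$G_{ki}(\tau,\tilde\tau)=\frac{\tau_i}{\tilde\tau_i}\,\xi^k_i(\tilde w^k_i),\qquad 1\le k\le p,\quad0\le i\le p .$$

Let $M(\tau,\tilde\tau)$ be its minor without column $0$. By (4), $|M(\tau,\tau)|\ge(\eta/\sqrt p)^p$.

The vector $(\tau/\tilde\tau)\tilde w^k$ lies in $\tau U^k$, where $\xi^k$ vanishes. So every row of $G$ sums to zero, and all $p+1$ maximal minors of $G$ agree up to sign. Put $v=\log\tau-\log\tilde\tau\in H$. The entries of column $i$ have absolute value at most $2^{v_i}$. We delete a column with the largest $v_i$. Since $\sum_iv_i=0$, and hence $\operatorname{osc}(v)\le(p+1)\max_iv_i$, we get

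$$|M(\tau,\tilde\tau)|\le p!\,2^{-\max_iv_i}\le p!\,2^{-\operatorname{osc}(v)/(p+1)}.\tag{5}$$

*Rank.* Let $S$ be a finite set of $\eta$-coupled vectors of one type whose logarithms have pairwise distance at least $R\ge1$. View $M$ as an $S\times S$ matrix. By comparing volumes in $H$, at most $(2k+3)^p$ of these logarithms lie within distance $(k+1)R$ of a given one. By (5), the absolute values of the off-diagonal entries in any row of $M$ sum to at most

$$p!\sum_{k\ge1}(2k+3)^p\,2^{-kR/(p+1)}\le C\,2^{-R/(p+1)}.$$

For $R=C\log(2/\eta)$ with a large enough constant, this is less than $(\eta/\sqrt p)^p$. Then $M$ is strictly diagonally dominant and has rank $|S|$.

On the other hand, fix $k$ and $i$. The entry $G_{ki}(\tau,\tilde\tau)$ pairs a functional that depends only on $\tau$ with a vector that depends only on $\tilde\tau$. This vector lies in $\operatorname{range}(A_i)+\mathbb Ry_i$. So the $S\times S$ matrix $G_{ki}$ has rank at most $2d_i$. By the Leibniz formula, $M$ is a signed sum of $p!$ entrywise products $\prod_{i=1}^pG_{\pi(i)i}$. Rank is submultiplicative under entrywise products, so

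$$|S|=\operatorname{rank}M\le2^pp!\,D .$$

Summing over the types, an $R$-separated set has at most $4^pp!\,D$ elements. The balls of radius $R$ around a maximal such set form the cover. ☐

**Lemma 6.** *$\sum_Q\sqrt{\delta(Q)}\le CD$, where the sum runs over all cells.*

*Proof.* Let $Q,Q'$ have indices $s,s'$ and corners $c,c'$, and let $v=\log\tau(Q)-\log\tau(Q')$. Since $h(c)=h(c')=1$, neither $c<c'$ nor $c'<c$ holds in all coordinates. Hence $\min_iv_i\le0\le\max_iv_i$, and

$$|s_i-s_i'|=|q_iv_i-q_0v_0|\le2q\operatorname{osc}(v).$$

So a ball of radius $R\ge1$ contains $\log\tau(Q)$ for at most $CR^p$ cells. By Lemmas 4 and 5, at most $CD(k+2)^p$ cells have weight greater than $2^{-k-1}$. The sum is therefore at most $CD\sum_{k\ge0}(k+2)^p2^{-k/2}$. ☐

Next we bound the number of solutions that one cell requires.

**Lemma 7.** *Let $0<\varepsilon\le1$ and $t^1,\dots,t^N\in Q$. Suppose that $x^k$ is an $\varepsilon$-approximation at $t^k$, and that no $x^l$ with $l<k$ is a $7\varepsilon$-approximation at $t^k$. Then*

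$$N\le C\varepsilon^{-(p-1)/2}\big(1+\sqrt{\delta(Q)/\varepsilon}\big).$$

*In particular, some set of at most this size contains a $7\varepsilon$-approximation for every $t\in Q$.*

*Proof.* Write $\delta=\delta(Q)$ and $j=j(Q)$, and fix an index $m\ne j$. Scale each $t^k$ so that $t^k_m=c_m$. Put $u^k_i=t^k_i/c_i$ and $v^k_i=c_if_i(x^k)$. Then $u_i^k$ and $h(t^k)$ lie in $[1/2,2]$, and $0\le v^k_i\le8$.

Let $t'\in Q^+$ arise from $t^k$ by halving coordinate $j$. Observation 2 gives $h(t')\ge(1-\delta)h(t^k)$, so

$$\tfrac12t^k_jf_j(x^k)=f(t^k,x^k)-f(t',x^k)\le(\varepsilon+\delta)h(t^k).$$

Thus $v^k_i\le8\rho_i$, where $\rho_j=\varepsilon+\delta$ and $\rho_i=1$ for $i\ne j$. For $l<k$,

$$\begin{aligned}\sum_{i\ne m}(u^k_i-u^l_i)(v^l_i-v^k_i)&=\big[f(t^k,x^l)-f(t^k,x^k)\big]+\big[f(t^l,x^k)-f(t^l,x^l)\big]\\&>6\varepsilon h(t^k)-\varepsilon h(t^l)\ \ge\ \varepsilon .\end{aligned}$$

Define $z^k\in\mathbb R^p$ by $z^k_i=\sqrt{\rho_i}\,u^k_i-v^k_i/\sqrt{\rho_i}$ for $i\ne m$. From $(\alpha+\beta)^2\ge4\alpha\beta$ we get $\|z^k-z^l\|_2^2>4\varepsilon$. All $z^k$ lie in a box with side lengths $10\sqrt{\rho_i}$, and a cube of side $2\sqrt{\varepsilon/p}$ contains at most one of them. So $N\le\prod_{i\ne m}(1+5\sqrt{p\rho_i/\varepsilon})$, which proves the bound.

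For the last claim, keep adding an optimal solution at a point of $Q$ that has no $7\varepsilon$-approximation yet. ☐

There are infinitely many cells, so most of them must be served by solutions from elsewhere. For this we repeatedly increase a parameter whose term contributes little.

**Definition 8.** *For $t$ in a cell $Q$, let $Tt$ arise from $t$ by doubling coordinate $j(Q)$. The map $T$ sends $Q$ onto a cell $TQ$. The walk of $t$ is the sequence $Q,TQ,T^2Q,\dots$. Given $0<\varepsilon\le1/2$, a segment is a sequence of cells $Q_0,\dots,Q_k$ with $Q_{l+1}=TQ_l$ and*

$$\sum_{l<k}\delta(Q_l)<\varepsilon\le\sum_{l\le k}\delta(Q_l).$$

If $Q_0,Q_1,\dots$ is the walk of $t$, then Observation 2 gives

$$T^kt\ge t\qquad\text{and}\qquad h(T^kt)\le\exp\Big(\sum_{l<k}\delta(Q_l)\Big)h(t).\tag{6}$$

**Lemma 9.** *(a) The cells of a segment are distinct.*

*(b) If the walk of $t>0$ does not begin with a segment, then there are $i$ and $x$ with $A_ix=y_i$ and $f(t,x)\le e^\varepsilon h(t)$.*

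*Proof.* (a) Between two visits to the same cell all coordinates are doubled equally often, so $h$ at least doubles. Within a segment, (6) allows only a factor $e^\varepsilon<2$.

(b) All partial sums of the weights along the walk are less than $\varepsilon$. If $x_k$ is optimal at $T^kt$, then $f(t,x_k)\le f(T^kt,x_k)\le e^\varepsilon h(t)$. So the residuals $r(x_k)$ are bounded. Some coordinate $i$ is doubled infinitely often, and for this coordinate $f_i(x_k)\to0$. The set of all residuals is an affine space and hence closed. A subsequence therefore converges to some $r(x)$, and this $x$ is as required. ☐

If the affine space $\{x\mid A_ix=y_i\}$ is nonempty, we call the restriction of (1) to it, with term $i$ removed, the *$i$-th face*. After parameterizing the affine space, a face is a problem (1) with $p-1$ parameters. Its ranks are not larger than before. We keep term $0$ as the omitted one if it is still present, so the product of ranks of a face is at most $D$.

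**Theorem 10.** *For $0<\varepsilon\le1$, every problem (1) has an $\varepsilon$-gamut of size at most $C\,d_1\cdots d_p\,\varepsilon^{-p/2}$, where $C$ depends only on $p$ and $q$.*

*Proof.* We use induction on $p$. The case $p=0$ is trivial. It suffices to construct a $C\varepsilon$-gamut of the stated size for $\varepsilon\le1/2$ and to rescale $\varepsilon$.

Every segment satisfies $\sum_l\sqrt{\delta(Q_l)}\ge\sqrt\varepsilon$. By Lemmas 6 and 9(a), a family of pairwise disjoint segments has at most $CD/\sqrt\varepsilon$ members. Fix a maximal such family and mark the last cell of each member. Let $P$ consist of the sets from Lemma 7 for the marked cells, together with an $\varepsilon$-gamut for each of the at most $p+1$ faces. By Lemma 6 and induction,

$$|P|\le C\varepsilon^{-(p-1)/2}\sum_{Q\text{ marked}}\big(1+\sqrt{\delta(Q)/\varepsilon}\big)+CD\varepsilon^{-(p-1)/2}\le CD\varepsilon^{-p/2}.$$

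Let $t>0$, and suppose first that its walk begins with a segment. By maximality this segment meets a member of the family. From there the walk follows that member to its marked cell. The cells passed before arriving have total weight less than $2\varepsilon$. By (6), the marked cell contains some $\hat t\ge t$ with $h(\hat t)\le e^{2\varepsilon}h(t)$. Hence some $x\in P$ satisfies

$$f(t,x)\le f(\hat t,x)\le(1+7\varepsilon)e^{2\varepsilon}h(t).$$

If the walk does not begin with a segment, then by Lemma 9(b) the gamut of some face contains an $x$ with $f(t,x)\le(1+\varepsilon)e^\varepsilon h(t)$.

We have shown that $\min_{x\in P}f(t,x)\le(1+C\varepsilon)f(t,x')$ for all $x'$ and all $t>0$. Both sides are continuous in $t$, so the inequality holds for all $t\ge0$. ☐

## 3 Lower Bound

The bound of Theorem 10 is attained by ridge regression with one penalty for each of $p$ groups of variables,

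$$\min_{\xi=(\xi_1,\dots,\xi_p)}\ t_0\|A\xi-y\|_2^2+\sum_{i=1}^pt_i\|\xi_i\|_2^2,\qquad\xi_i\in\mathbb R^{d_i}.\tag{7}$$

Given $d_1,\dots,d_p\ge1$, put $d=d_1+\dots+d_p$ and $d_0=d-p+1$. Let $x$ range over the monic real polynomials of degree $d$. For $i=0,\dots,p$ let $x_{i,k}$ be the $k$-th Taylor coefficient of $x$ at the point $i$. For a large number $\Lambda$ define

$$f_i(x)=\sum_{k=0}^{d_i-1}\Lambda^{-2k}x_{i,k}^2 .$$

By Hermite interpolation, the $d$ numbers $\xi_{i,k}=\Lambda^{-k}x_{i,k}$ with $1\le i\le p$ and $k<d_i$ are affine coordinates on the monic polynomials of degree $d$. In these coordinates the problem has the form (7). The weights will prescribe how most of the roots of $x$ are distributed over the points $0,\dots,p$.

**Theorem 11.** *For all $p,d_1,\dots,d_p\ge1$ and $\varepsilon>0$ there is an instance of (7) for which every $\varepsilon$-gamut has at least $c_p\,d_1\cdots d_p\max\{1,\varepsilon^{-p/2}\}$ elements. Here $c_p>0$ depends only on $p$.*

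*Proof.* Let $\mathcal B$ be the set of all $\beta\in\mathbb Z^{p+1}$ with $\sum_i\beta_i=d-p$ such that, for $i\ge1$, the entry $\beta_i$ is a multiple of $p+1$ in $[0,d_i-1]$. Then also $0\le\beta_0<d_0$, and $|\mathcal B|\ge D/(p+1)^p$.

Let $\mathcal U$ be a maximal subset of the simplex $\{u\in\mathbb R^{p+1}_{>0}\mid\sum_iu_i=1\}$ with pairwise Euclidean distances greater than $2\sqrt\varepsilon$. By comparing volumes, $|\mathcal U|\ge c'_p\max\{1,\varepsilon^{-p/2}\}$. For $(\beta,u)\in\mathcal B\times\mathcal U$ put

$$\gamma_i=\prod_{l\ne i}(i-l)^{\beta_l+1},\qquad w^\beta_i(x)=\frac{x_{i,\beta_i}}{\gamma_i},\qquad t_i(\beta,u)=\frac{\Lambda^{2\beta_i}}{\gamma_i^2u_i}.$$

We show that for large $\Lambda$ no $x$ is an $\varepsilon$-approximation for two different pairs $(\beta,u)$. This proves the theorem. We have

$$f(t(\beta,u),x)=\sum_i\frac{w_i^\beta(x)^2}{u_i}+\sum_i\ \sum_{k<d_i,\ k\ne\beta_i}\frac{\Lambda^{2(\beta_i-k)}x_{i,k}^2}{\gamma_i^2u_i}.\tag{8}$$

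Let $g_\beta(z)=\prod_i(z-i)^{\beta_i}$. If $x=g_\beta\psi$ with $\deg\psi\le p$, then $w_i^\beta(x)=\psi(i)/\prod_{l\ne i}(i-l)$. By Lagrange interpolation these numbers can be prescribed freely, and their sum is the coefficient of $z^p$ in $\psi$. So $w^\beta$ maps the monic multiples of $g_\beta$ of degree $d$ onto $\{w\mid\sum_iw_i=1\}$. Inserting the multiple with $w^\beta(x)=u$ into (8) gives $\limsup_{\Lambda\to\infty}h(t(\beta,u))\le1$.

Now let $x_\Lambda$ be $\varepsilon$-approximations at $t(\beta,u)$ along a sequence $\Lambda\to\infty$. By (8), their Taylor coefficients at $i$ of order $k<\beta_i$ tend to zero, and those of order $\beta_i$ are bounded. These are $\sum_i(\beta_i+1)=d+1$ Hermite data, so the sequence $x_\Lambda$ is bounded. Every limit point $x$ is a monic multiple of $g_\beta$ of degree $d$. With $w=w^\beta(x)$ it satisfies

$$1+\varepsilon\ge\sum_i\frac{w_i^2}{u_i}=1+\sum_i\frac{(w_i-u_i)^2}{u_i}\ge1+\|w-u\|_2^2 .$$

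Suppose that two different pairs $(\beta,u)$ and $(\beta',u')$ share an $\varepsilon$-approximation for arbitrarily large $\Lambda$, and take a limit point $x$ of these approximations. If $\beta=\beta'$, then $\|u-u'\|_2\le2\sqrt\varepsilon$, contrary to the choice of $\mathcal U$. If $\beta\ne\beta'$, they differ by at least $p+1$ in some coordinate. Then $x$ has at least $\sum_i\max\{\beta_i,\beta_i'\}\ge d+1$ roots counted with multiplicity, which is impossible. There are finitely many pairs, so every sufficiently large $\Lambda$ works. ☐

In particular, the factor $d_1\cdots d_p$ cannot be avoided by accepting a large approximation factor.

## 4 Generic Algorithm

The algorithm uses a problem-specific subroutine SOLVE$(t,\varepsilon)$ that returns an $\varepsilon$-approximation $x$ at $t$ together with the values $f_i(x)$. We assume that it is also available for the iterated faces, which are problems of the same form. We further assume that a number $K\ge2$ is known with

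$$\|w\|_2\le\|w\|_i\le K\|w\|_2\qquad\text{for all }i\text{ and }w\in Y_i.\tag{9}$$

Multiplying a norm by a constant only rescales its weight, so every $\ell_r$-norm on $\mathbb R^n$ admits $K=\max\{2,\sqrt n\}$. Put $Z=(d+1)K/\varepsilon$ and $\ell=\log Z$. An *operation* is an exact real arithmetic operation, comparison, logarithm, power or rounding.

### 4.1 Locating the heavy cells and algorithm

Let $\varepsilon\le1/2$. Call a cell *heavy* if its weight is at least $Z^{-a}$, where $a$ is a sufficiently large constant depending on $p$ and $q$. By Lemma 6 and $D\le(d+1)^p$,

$$\sum_{Q\text{ not heavy}}\delta(Q)\le Z^{-a/2}\,CD<\varepsilon.\tag{10}$$

We locate the heavy cells by linear algebra alone. Let the columns of $B$ and $B'$ be bases of $L$ and $L'$, with row blocks $B_i$ and $B_i'$. Define

$$\Delta(\zeta)=\det\Big(\sum_i\zeta_iB_i^TB_i\Big)\det\Big(\sum_i\zeta_iB_i'^TB_i'\Big)=\sum_\alpha\Delta_\alpha\zeta^\alpha ,$$

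where an empty determinant is 1. This polynomial is homogeneous of some degree $\nu\le2d+1$. Its coefficients are nonnegative by the Cauchy–Binet formula, and they can be computed by interpolation. For $\tau>0$ let $\Gamma_\tau(\mu)$ be the variance of $\langle\mu,\alpha\rangle$ when $\alpha$ is drawn with probability proportional to $\Delta_\alpha\tau^{2\alpha}$.

**Lemma 12.** *$\kappa(\tau,\mu)/(CK)\le\sqrt{\Gamma_\tau(\mu)}\le CK\sqrt{d+1}\,\kappa(\tau,\mu)$.*

*Proof.* The variance is the second derivative of $\ln\Delta(\tau^2e^{\theta\mu})$ at $\theta=0$. Let $N$ be the diagonal matrix of the map $w\mapsto\mu w$. For $W\in\{\tau L,\tau L'\}$ let the columns of $O$ be a Euclidean orthonormal basis of $W$. Up to a factor independent of $\theta$, the corresponding determinant equals $\det(O^Te^{\theta N}O)$. The second derivative of its natural logarithm at $0$ is

$$\operatorname{tr}(O^TN^2O)-\operatorname{tr}\big((O^TNO)^2\big)=\|(I-OO^T)NO\|_F^2 .$$

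So $\Gamma_\tau(\mu)$ is the sum of these two squared Frobenius norms. The larger of the two spectral norms is the Euclidean version of $\kappa(\tau,\mu)$. The two matrices have at most $2d+1$ columns in total, and $\|w\|_2/\sqrt{p+1}\le\|w\|\le K\|w\|_2$ on $Y$. This gives both inequalities. ☐

**Lemma 13.** *For fixed $p$ and $q$, a list of at most $CD\ell^{p+1}$ cells that includes all heavy cells can be computed with a number of operations polynomial in $d$, $\sum_in_i$ and $\ell$.*

*Proof.* Call $\sigma\in\{0\}\times\mathbb Z^p$ *active* if $\Gamma_{2^\sigma}(\mu)\ge Z^{-b}\|\mu\|_2^2$ for all $\mu$ with $\mu_0=0$. Here $b$ is another large constant. This condition is a semidefiniteness test on a $p\times p$ matrix.

(i) *Heavy cells give active points.* Let $Q$ be heavy, $\tau=\tau(Q)$ and $\sigma=\lfloor\log(\tau/\tau_0)\rfloor$. Then $\tau_02^\sigma=\omega\tau$ with $\omega\in(1/2,1]^{p+1}$. Multiplication by $\omega$ commutes with multiplication by $\mu$, does not increase norms, and shrinks distances by a factor of at most 2. Hence $\kappa(2^\sigma,\mu)\ge\kappa(\tau,\mu)/2$. By Lemmas 4 and 12, $\sigma$ is active if $b$ is large enough.

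(ii) *There are few active points.* If $\sigma$ is active, then $2^\sigma$ is $Z^{-C}$-coupled by Lemma 12. By Lemma 5 there are at most $CD\ell^p$ active points.

(iii) *They can be enumerated.* Let $\sigma$ be active, and let $\mathcal A$ be the set of exponents that have probability at least $Z^{-b}/(2(\nu+1)^{p+2})$ at $\tau=2^\sigma$. There are at most $(\nu+1)^p$ exponents, so $\mathcal A$ is nonempty. Any two exponents have squared Euclidean distance at most $2\nu^2$.

If $\langle\mu,\alpha\rangle$ were constant on $\mathcal A$ for a unit vector $\mu$ with $\mu_0=0$, its variance would therefore be less than $Z^{-b}$. So $\mathcal A$ contains affinely independent exponents $\alpha^0,\dots,\alpha^p$. Comparing their probabilities gives

$$\big|\log(\Delta_{\alpha^k}/\Delta_{\alpha^0})+2\langle\sigma,\alpha^k-\alpha^0\rangle\big|\le C\ell,\qquad k=1,\dots,p .$$

Setting the left sides to zero gives a linear system in $\sigma_1,\dots,\sigma_p$. Its matrix is nonsingular and integral, with entries of absolute value at most $2\nu$. By Cramer's rule, $\sigma$ is within distance $C\nu^{p-1}\ell$ of its solution. We solve all of the at most $(\nu+1)^{p(p+1)}$ such systems and test the integer points within this distance.

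(iv) *Active points determine the heavy cells.* For each active $\sigma$ compute $\lambda(\sigma)=\min_x\|2^\sigma r(x)\|_2$ by least squares. In the situation of (i), the inequalities (2) and (9) give

$$\frac1{2K(p+1)}\le\tau_0\lambda(\sigma)\le\sqrt{p+1}.$$

So $k=\lfloor\log\tau_0\rfloor$ satisfies $|k+\log\lambda(\sigma)|\le\log(4K(p+1))$. The index of $Q$ is given by $s_i=q_i\log\tau_i-q_0\log\tau_0$, which differs from $q_i(\sigma_i+k)-q_0k$ by at most $2q$. We list all $s$ that meet these two conditions for some active $\sigma$ and some integer $k$. By (ii) the list has at most $CD\ell^{p+1}$ entries. ☐

---

**Algorithm 1** GAMUT

**Input:** a problem (1) satisfying (9), and $0<\varepsilon\le1/2$

**Output:** a $C\varepsilon$-gamut

1. If $y\in L$, return a solution of $r(x)=0$. If $p=0$, return SOLVE$(1,\varepsilon)$.
2. Compute the list of cells from Lemma 13.
3. For each listed cell $Q$ with index $s$, set $P_Q:=\emptyset$. Run through all $t\in Q$ with $t_0=1$ and $t_i=2^{s_i}(1+\varepsilon)^{k_i}$, where $k_1,\dots,k_p\in\mathbb Z_{\ge0}$:
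   - compute $x:=$ SOLVE$(t,\varepsilon)$;
   - add $x$ to $P_Q$ unless some $x'\in P_Q$ has $f(t,x')\le(1+7\varepsilon)f(t,x)$.
4. Return the union of the sets $P_Q$ and of the outputs of GAMUT on the faces.

---

### 4.2 Analysis of the generic algorithm

**Theorem 14.** *Fix $p$ and $q$, assume (9), and let $0<\varepsilon\le1$. Algorithm 1, run with accuracy $\varepsilon/C$, returns an $\varepsilon$-gamut of size*

$$O\big(D\varepsilon^{-p/2}(1+\sqrt\varepsilon\,\ell^{p+1})\big).$$

*It makes $O(D\ell^{p+1}\varepsilon^{-p})$ calls to* SOLVE. *The number of its other operations is polynomial in $d$, $\sum_in_i$, $\log K$ and $1/\varepsilon$.*

*Proof.* We analyze a run with accuracy $\varepsilon\le1/2$ and rescale afterwards. The recursion visits at most $C$ problems. Each listed cell has at most $C\varepsilon^{-p}$ grid points, so Lemma 13 bounds the numbers of calls and operations.

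The solutions added to $P_Q$ satisfy the hypothesis of Lemma 7. Summing that bound over the list and applying Lemma 6 gives the bound on the size.

If $t$ lies in a listed cell $Q$ and $t_0=1$, then $t'\le t\le(1+\varepsilon)t'$ for some grid point $t'$. Hence $P_Q$ contains an $x$ with $f(t,x)\le(1+7\varepsilon)(1+\varepsilon)^2h(t)$.

Now let $t>0$ be arbitrary. If its walk begins with a segment, this segment contains a heavy cell by (10) and Lemma 9(a). That cell is listed, and by (6) moving there costs a factor of at most $e^\varepsilon$. Otherwise Lemma 9(b) lets us pass to a face at the cost of a factor $e^\varepsilon$. By induction on $p$, the output contains a $C\varepsilon$-approximation at $t$. Continuity extends this to all $t\ge0$, as in Theorem 10. ☐

## 5 Applications

### 5.1 Regression with several penalties

Let $A\in\mathbb R^{n\times d}$. The elastic net, the fused Lasso and the sparse group Lasso all have the form

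$$\|Ax-y\|_2^2+\lambda_1\|x\|_1+\lambda_2\|Fx\|^{q_2}$$

for some matrix $F$, some norm and $q_2\in\{1,2\}$. We give the last term the index $0$. Theorem 10 then shows that $O(d\min\{n,d\}/\varepsilon)$ solutions serve the entire quadrant $\lambda_1,\lambda_2\ge0$, for every design matrix.

Ridge regression with $p$ positive semidefinite kernel matrices $K_1,\dots,K_p$ on $n$ samples minimizes

$$\Big\|\sum_iK_i^{1/2}\xi_i-y\Big\|_2^2+\sum_i\lambda_i\|\xi_i\|_2^2 .$$

For fixed $p$ it has an $\varepsilon$-gamut of size $O((n/\sqrt\varepsilon)^p)$, however quickly the eigenvalues of the kernels decay.

### 5.2 Constrained formulations and Pareto fronts

If stored solutions may be averaged, a single set serves every trade-off between the norms.

**Corollary 15.** *For $0<\varepsilon\le1$ there is a set $P$ of size at most $C\,d_1\cdots d_p\,\varepsilon^{-p/2}$, with $C$ depending only on $p$, such that for every $x\in\mathbb R^d$ some $x'\in\operatorname{conv}P$ satisfies*

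$$\|A_ix'-y_i\|_i\le(1+\varepsilon)\|A_ix-y_i\|_i\qquad\text{for all }i=0,\dots,p .$$

*Proof.* Let $P$ be the gamut from Theorem 10 for the exponents $q_i=1$, and write $F(x)=(f_i(x))_i$. Suppose that $(1+\varepsilon)F(x)$ lies outside the closed convex set $\operatorname{conv}F(P)+\mathbb R^{p+1}_{\ge0}$. Separation gives a vector $t\ge0$ with $\min_{x''\in P}f(t,x'')>(1+\varepsilon)f(t,x)$, which contradicts the choice of $P$.

So some convex combination of the vectors in $F(P)$ is at most $(1+\varepsilon)F(x)$. Since the $f_i$ are convex, the same combination of the points of $P$ is the required $x'$. ☐

In particular, consider minimizing one of the norms subject to upper bounds on the others. For every feasible choice of these bounds, $\operatorname{conv}P$ contains a point that exceeds neither the optimal value nor any bound by more than a factor $1+\varepsilon$.

## References

[1] N. Alon. Perturbed identity matrices have high rank: proof and applications. *Combinatorics, Probability and Computing*, 18, 2009.

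[2] K. Blechschmidt, J. Giesen, and S. Laue. Tracking approximate solutions of parameterized optimization problems over multi-dimensional (hyper-)parameter domains. In *ICML*, 2015.

[3] E. M. Bronshteyn and L. D. Ivanov. The approximation of convex sets by polyhedra. *Siberian Mathematical Journal*, 16, 1975.

[4] S. Compton, G. Lugosi, J. Mourtada, J. Qian, and N. Zhivotovskiy. Ratio covers of convex sets and optimal mixture density estimation. arXiv:2602.16142, 2026.

[5] I. Diakonikolas and M. Yannakakis. Succinct approximate convex Pareto curves. In *SODA*, 2008.

[6] R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory*, 10, 1974.

[7] B. Gärtner, M. Jaggi, and C. Maria. An exponential lower bound on the complexity of regularization paths. *Journal of Computational Geometry*, 3(1), 2012.

[8] J. Giesen, S. Laue, A. Löhne, and C. Schneider. Using Benson's algorithm for regularization parameter tracking. In *AAAI*, 2019.

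[9] J. Giesen, S. Laue, J. K. Mueller, and S. Swiercy. Approximating concavely parameterized optimization problems. In *NIPS*, 2012.

[10] S. Helfrich, A. Herzel, S. Ruzika, and C. Thielen. An approximation algorithm for a general class of multi-parametric optimization problems. *Journal of Combinatorial Optimization*, 44, 2022.

[11] J. Mairal and B. Yu. Complexity analysis of the Lasso regularization path. In *ICML*, 2012.

[12] G. J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Mathematical Journal*, 29, 1962.

[13] E. Ndiaye, T. Le, O. Fercoq, J. Salmon, and I. Takeuchi. Safe grid search with optimal complexity. In *ICML*, 2019.

[14] L. Nemesch, S. Ruzika, C. Thielen, and A. Wittmann. An adaptive algorithm for the approximation of general linear-parametric optimization problems. arXiv:2606.17552, 2026.

[15] C. H. Papadimitriou and M. Yannakakis. On the approximability of trade-offs and optimal access of web sources. In *FOCS*, 2000.

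[16] D. E. Speyer. Tropical linear spaces. *SIAM Journal on Discrete Mathematics*, 22, 2008.
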